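\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ravg}{\mathfrak{R}_{\mathrm{avg}}}
\newcommand{\Rall}{\mathfrak{R}_{\mathrm{all}}}

\title{The Minimax Regret of Parameter Averaging\\ in Federated Neural Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
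In \emph{federated neural bandits}, $N$ agents train networks on their own observations and a server averages the parameters. Existing guarantees need networks that are too wide to learn features, and they do not show that averaging helps. We determine how much it can help for narrow networks. Consider polynomial single-index rewards on the unit sphere of $\mathbb{R}^d$ whose lowest harmonic has degree $k\ge2$. Over a long horizon $T$, the minimax regret of algorithms that average $\widetilde O(d)$ parameters in $R$ rounds is
\[
\widetilde\Theta\Big(\min\Big\{N\sqrt{dT},\ \sqrt{d^{\,k-1+1/\chi_R}\,NT}\Big\}\Big),\qquad \chi_R=1+(k-1)+\dots+(k-1)^{R-1}.
\]
The lower bound is unconditional: it allows any architecture, unlimited local computation and the reuse of data across rounds. Pooled data would give regret $\widetilde O(\sqrt{dNT})$. In contrast, one round of averaging gives only the kernel dimension $d^k$, and polylogarithmically many rounds reduce this dimension by a single factor of $d$. For $N\le d^{k-2}$, sending $\widetilde O(d)$ bits per agent is no better than working alone, up to logarithmic factors, even if the server reads every message.
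\end{abstract}

\section{Introduction}
\label{sec:intro}

A contextual bandit agent repeatedly chooses one of $K$ feature vectors and observes a noisy reward. \emph{Neural} contextual bandits \citep{zhou} predict this reward with a neural network (NN). When $N$ agents face the same reward function but keep their observations to themselves, the standard way to cooperate is to train locally and average the parameters \citep{mcmahan}. The hope is a \emph{linear speedup}: total regret of order $\sqrt{NT}$ after $T$ iterations, as if the data were pooled, in place of the order $N\sqrt T$ of isolated agents.

\citet{dai} brought parameter averaging to neural bandits with their algorithm \texttt{FN-UCB}. It combines a pooled linear model on neural tangent kernel (NTK) features with an averaged NN. Their regret bound is $\widetilde O(\widetilde d\sqrt{TN}+\widetilde d_{\max}N\sqrt T)$, where $\widetilde d$ and $\widetilde d_{\max}$ are effective dimensions of the NTK. The second term comes from the averaged NN and shows no gain from federation. Yet in their experiments, which use narrow NNs and rewards that depend on one hidden direction, the averaged NN matters a great deal. It does much better in the long run than the pooled NTK model, and also much better than NNs that are not averaged.

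An NTK analysis cannot address this regime, since it treats the features as fixed. The benefit of an NN is that it can \emph{learn} the hidden direction, which has only $d$ degrees of freedom. This raises the question that we study: \textbf{when features must be learned and each message is the size of a narrow network, how much can averaging gain?}

We answer it, up to logarithmic factors, for polynomial single-index rewards of definite parity. The answer depends on the lowest degree $k$ in the harmonic expansion of the reward and on the number $R$ of rounds. The minimax regret is
\begin{equation}
\widetilde\Theta\Big(\min\Big\{N\sqrt{dT},\ \sqrt{\widetilde d_R\,NT}\Big\}\Big),\qquad
\widetilde d_R\triangleq d^{\,k-1+1/\chi_R},\qquad \chi_R\triangleq\sum_{r=0}^{R-1}(k-1)^r .
\label{eq:main}
\end{equation}
Table~\ref{tab} lists some exponents. Both kinds of terms in the bound of \citet{dai} appear in \eqref{eq:main}. The $N\sqrt T$ behavior is unavoidable until $N$ exceeds $\widetilde d_R/d$, although $\widetilde O(d)$ bits are enough to describe the reward function.

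\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & $R=1$ & $R=2$ & $R=3$ & $R=\log d$ & pooled data\\
\midrule
$k=2$ & $2$ & $3/2$ & $4/3$ & $1$ & $1$\\
$k=3$ & $3$ & $7/3$ & $15/7$ & $2$ & $1$\\
$k=4$ & $4$ & $13/4$ & $40/13$ & $3$ & $1$\\
\bottomrule
\end{tabular}
\caption{The exponent $\kappa$ in the regret $\sqrt{d^{\kappa}NT}$ when there are many agents.}
\label{tab}
\end{table}

The upper bound comes from a power iteration (Sec.~\ref{sec:alg}). Our main contribution is the lower bound (Sec.~\ref{sec:theory}), which must handle three difficulties together. Each agent may hold almost enough data to solve the problem alone. Agents may revisit that data after every broadcast. And the exponent has to be exact for every pair $(k,R)$. The closest earlier results treat samples of bounded signal-to-noise ratio without resolving the number of rounds \citep{dudeja}, or restrict the learner to linear measurements \citep{kacham}. App.~\ref{app:related} discusses these and other related works.

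\section{Background and Problem Setting}
\label{sec:setting}

Let $\sigma$ be the uniform distribution on the unit sphere $\Sph\subset\mathbb{R}^d$. In iteration $t\in[T]$, agent $i\in[N]$ receives $K\ge2$ contexts drawn independently from $\sigma$. It selects one of them, $x_{t,i}$, and observes $y_{t,i}$, which is $h(x_{t,i})$ plus independent $\mathcal N(0,1)$ noise. The regret $\mathrm{Reg}_T$ is the sum, over $t$ and $i$, of the gap in $h$ between the best context and the selected one.

\textbf{Rewards.}
Let $\xi_j$ be the monic orthogonal (Gegenbauer) polynomial of degree $j$ for the law of one coordinate of $x\sim\sigma$. Put $\nu_j\triangleq j!/(d(d+2)\cdots(d+2j-2))$ and $\phi_j\triangleq\xi_j/\sqrt{\nu_j}$, so that $\phi_j$ has variance close to $1$. We consider
\[
h(x)=\lambda\,\phi(\ip ax),\qquad \phi=\sum_{j=k}^{\bar k}c_j\phi_j,\qquad k\ge 2,\quad c_k\neq0,
\]
where $c_j=0$ unless $j-k$ is even. The link $\phi$ and the amplitude $\lambda\in(0,1]$ are known, and $a\in\Sph$ is unknown. Up to scale and shift, the \texttt{square} reward of \citet{dai} is the case $k=\bar k=2$.

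We regard $K$, $\bar k$ and the $c_j$ as fixed. Constants $c,C>0$ depend only on them and may change from line to line, and $d$ is larger than such a constant. We write $\ell\triangleq\log(dNT)$, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ell$.

\textbf{Communication.}
An \emph{$(R,p)$-algorithm} uses at most $R$ communication rounds. Rounds take place between iterations, possibly several in a row, and begin on an anonymous request from any agent or from the server. In a round, each agent computes a message in a set $\cM$ of size at most $2^p$ from everything it has seen. The server then broadcasts any function of what it has received so far. Computation, local memory, shared randomness and the length of broadcasts are unlimited.

The algorithm is an \emph{averaging algorithm} if the server receives only the combination $M_1\oplus\dots\oplus M_N$ of the messages, for some commutative and associative operation $\oplus$ on $\cM$. This covers fixed-point averaging of parameters or gradients, secure aggregation and partial participation. It also covers \texttt{FN-UCB} (\texttt{Less Comm.}) of \citet{dai}, whose server uses only sums and a minimum. With diagonal matrices and one hidden layer of width $m$, that algorithm has $p=\widetilde O(md)$. The \emph{minimax regret} is
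\[
\Ravg(R,p)\triangleq\sup_{\lambda\in(0,1]}\ \inf_{\text{averaging }(R,p)\text{-algorithms}}\ \sup_{a\in\Sph}\ \E\,\mathrm{Reg}_T .
\]
We write $\Rall(R,p)$ when the infimum is over all $(R,p)$-algorithms. We assume the following throughout.

\begin{assumption}
\label{ass}
$T\ge\max\{N,d^{5\bar k}\}$, $p\ge d$, and $R^2\ell\le c_0d$ for a small constant $c_0$.
\end{assumption}

\section{Federated Neural Power Iteration (\texttt{FN-PI})}
\label{sec:alg}

\subsection{Overview of the \texttt{FN-PI} Algorithm}

\texttt{FN-PI} (Algos.~\ref{alg:agent} and~\ref{alg:server}) runs the tensor power method \citep{montanari} on an NN with $m=\lceil C\ell\rceil$ neurons. A neuron with weight $w$ computes $|w|^k\xi_k(\ip wx/|w|)/k$. At a unit vector $w$ its gradient is
\[
g(x;w)=A(\ip wx)\,x+B(\ip wx)\,w,\qquad A(s)\triangleq\xi_k'(s)/k,\quad B(s)\triangleq\xi_k(s)-sA(s).
\]
In each of $R$ stages, the agents collect $n$ observations in total. Each agent sends the change in parameters produced by one gradient step on the correlation between the NN and its rewards. The server averages these changes and normalizes them to obtain the next weights. After the last stage it extracts an estimate $\hat a$ from the best neuron, and the agents act greedily.

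\begin{algorithm}[h]
\caption{\texttt{FN-PI} (Agent $i$)}
\label{alg:agent}
\begin{algorithmic}[1]
\STATE \textbf{inputs:} shared $w_1,\dots,w_m\sim\sigma$; stage size $n=N\big\lceil(\widetilde d_RT/N)^{1/2}/\lambda\big\rceil$
\FOR{$r=1,\dots,R$}
\STATE Select the first context for $n/N$ iterations
\STATE \textbf{send} $\sum_{(x,y)}y\,g(x;w_j)$ for $j\in[m]$, summing over the observations of this stage
\STATE \textbf{receive} $w_1,\dots,w_m$ if $r<R$, and $\hat a$ if $r=R$
\ENDFOR
\STATE In all remaining iterations, select the context that maximizes $\phi(\ip{\hat a}x)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Central Server (round $r$)}
\label{alg:server}
\begin{algorithmic}[1]
\STATE For $j\in[m]$, let $v_j$ be the sum of the agents' $j$-th vectors divided by $n\lambda c_k\sqrt{\nu_k}$
\IF{$r<R$}
\STATE Broadcast $w_j\leftarrow v_j/|v_j|$ for $j\in[m]$
\ELSE
\STATE Choose $j$ maximizing $\ip{v_j}{w_j}$, and let $\hat\alpha$ be the largest real root of $\xi_k(s)=\ip{v_j}{w_j}$
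\STATE Broadcast the unit vector $\hat a$ in the direction of $v_j-B(\hat\alpha)w_j$ (arbitrary if undefined)
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Communication Cost}

A message has $md$ coordinates, and $O(\ell)$ bits per coordinate suffice (App.~\ref{app:upper}). Hence \texttt{FN-PI} is an averaging $(R,Cd\ell^2)$-algorithm. An agent needs $\widetilde O(d)$ arithmetic operations per iteration.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Theoretical Results}

\textbf{Minimax Regret.}
Our main result shows that no averaging algorithm with messages of this size improves on the better of \texttt{FN-PI} and no communication. Lower bounds are proved in App.~\ref{app:lower} and upper bounds in App.~\ref{app:upper}.

\begin{theorem}
\label{thm:main}
Let $p\ge Cd\ell^2$, and let $R\ge1$ and $p/d$ be at most a fixed power of $\ell$. Then
\[
\Ravg(R,p)=\widetilde\Theta\Big(\min\Big\{N\sqrt{dT},\ \sqrt{d^{\,k-1+1/\chi_R}\,NT}\Big\}\Big).
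\]
\end{theorem}

For $R=1$ the second term is $\sqrt{d^kNT}$. When $\phi=\phi_k$, this is the regret of a linear bandit algorithm \citep{chu} on all $\Theta(d^k)$ harmonics of degree $k$, which is how a rotation-invariant kernel such as the NTK represents the reward. So a single average of narrow NNs gains nothing in this term from feature learning, however the NNs are trained. Each further round lowers the exponent. It reaches $k-1$, up to logarithmic factors, after $O(\log\log d)$ rounds if $k\ge3$ and after $O(\log d)$ rounds if $k=2$.

\textbf{Wider Networks.}
For one round we also determine the effect of the number of parameters.

\begin{theorem}
\label{thm:one}
If $N\ge d$ and $Cd\ell^2\le p\le d^k$, then
$\Ravg(1,p)=\widetilde\Theta\big(\min\{N\sqrt{dT},\ \sqrt{d^{k+1}NT/p}\}\big)$.
\end{theorem}

One round therefore attains the pooled regret $\widetilde O(\sqrt{dNT})$ only when the message is as large as the whole space of harmonics of degree $k$.

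\textbf{Arbitrary Servers.}
The limit $d^{k-1}$ persists if the server may inspect individual messages.

\begin{theorem}
\label{thm:all}
$\Rall(R,p)\ge c\,\ell^{-(k+1)/2}\min\big\{N\sqrt{dT},\ \sqrt{d^kNT/(Rp)}\big\}$.
\end{theorem}

In particular, if each agent sends $\widetilde O(d)$ bits in total and $N\le d^{k-2}$, the regret is $\widetilde\Omega(N\sqrt{dT})$. Agents can match this without communicating. The hard instances in all three theorems satisfy $|h|\le1$.

\subsection{Proof Sketch}

\textbf{Firstly}, we take $\lambda^2\approx\theta/T$ and give each agent a Gaussian observation of the harmonic tensors of $a$ with signal-to-noise ratio $\theta$. From it the agent can simulate all of its rewards. If no agent can find a vector correlated with $a$, the regret is of order $\lambda NT\approx\sqrt{N\theta\cdot NT}$. The task is to show this for $N\theta$ as large as $\widetilde d_R$ and $\theta$ as large as $d/\ell$.

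\textbf{Secondly}, we study one agent. Its posterior is far from uniform when $\theta$ is large, so the likelihood cannot be linearized. We show that the relevant harmonics nevertheless concentrate under the posterior as they do under $\sigma$ (Lemma~\ref{lem:post}). As the observation is revealed in continuous time, the logarithm of the posterior mass of a set of measure $e^{-z}$ then has quadratic variation only $O(\theta(z/d)^k)$ (Lemma~\ref{lem:step}).

\textbf{Thirdly}, we study a group of agents. Once the broadcasts are fixed, the group's total messages in all rounds can be accumulated one agent at a time using $Rp$ bits. This is how we handle the reuse of data. A moment bound shows that the likelihood ratio of these totals rarely exceeds $e^z$, provided that the group's total signal is below about $d^k/(pz^{k-2})$ (Lemma~\ref{lem:chain}).

\textbf{Lastly}, we use smaller groups in each successive round. If the earlier rounds carry $z$ nats about $a$, we need about $N\theta pz^{k-2}/d^k$ groups, and each contributes about $z$ nats. One round thus maps $z$ to $(N\theta p/d^k)\,z^{k-1}$. Reaching $z\approx d$ in $R$ rounds requires $N\theta p/d^k\gtrsim d^{1/\chi_R}$ (Proposition~\ref{prop:avg}). In \texttt{FN-PI}, the quantity $d\ip wa^2$ obeys the same recursion.

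\section{Conclusion}

We have determined, up to logarithmic factors, the minimax regret of averaging narrow networks when the reward has a hidden direction. The result gives the exact value of each round and the number of agents at which federation starts to pay.

It has several limitations. We assume uniform contexts, Gaussian noise, a long horizon, and a known link and amplitude. The least-squares estimator behind the term $N\sqrt{dT}$ and behind Theorem~\ref{thm:one} is not computationally efficient. We have not determined the exact rate for $R\ge2$ with polynomially wide networks, nor shown that the factor $d^{1/\chi_R}$ is necessary for a server that reads individual messages.

\appendix

\section{Related Works}
\label{app:related}

\paragraph{Federated Bandits.}
Linear speedup with limited communication is known for linear rewards \citep{wang,amani,yang} and for kernel rewards \citep{li,pavlovic}. \citet{amani} show that, for linear rewards and stochastic contexts, $\widetilde\Theta(d)$ bits per agent are necessary and sufficient. Theorem~\ref{thm:all} shows that this budget can be useless for a nonlinear reward with the same number of unknowns. All of these works, and the analysis of \citet{dai}, use fixed features.

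\paragraph{Feature Learning.}
For single-index models, the scale $d^{k-1}$ is known for online stochastic gradient descent \citep{benarous}, and the scale $d^k$ for a single gradient step \citep{dandi}. These results concern particular algorithms. \citet{joshi} develop the harmonic description of single-index models on the sphere, where tensor unfolding learns from about $d^{k/2}$ pooled samples in polynomial time. For $k\ge3$ our lower bounds exceed that threshold. \citet{huang} use power iterations for single-agent bandits with polynomial rewards.

\paragraph{Communication and Round Lower Bounds.}
\citet{dudeja} prove that the product of samples, passes and memory must be at least about $d^{\lceil(k+1)/2\rceil}$ for symmetric tensor PCA, and about $d^k$ for the asymmetric version, at bounded signal-to-noise ratio per sample. Theorem~\ref{thm:all} has the form of the latter bound and uses the inequality of \citet{jayram} and \citet{braverman}. Its new feature is that one agent may hold signal $d/\ell$, which is needed to rule out a speedup. \citet{simchowitz} and \citet{kacham} bound the growth of information from round to round for matrix-vector queries and for linear measurements, respectively; the latter work also treats tensors. \citet{price} prove a lower bound for mergeable summaries in PCA with adversarial data.

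\paragraph{Techniques.}
Truncating large likelihoods and tracking a high moment is due to \citet{raz} and \citet{garg}, and \citet{lyu} extend that method to a constant number of passes. The posterior process in App.~\ref{app:post} is a form of stochastic localization \citep{eldan}. Iterating a gradient moment inequality to control polynomials follows \citet{adamczak}.

\section{More Background}
\label{app:back}

\paragraph{Harmonics.}
Let $\cH_j$ be the space of symmetric traceless $j$-tensors with the Frobenius norm, and let $\Phi_j(u)$ be the orthogonal projection of $u^{\otimes j}$ onto $\cH_j$. We identify $F\in\cH_j$ with the harmonic polynomial $F(u)=\ip F{u^{\otimes j}}=\ip F{\Phi_j(u)}$. Harmonics of different degrees are orthogonal in $L^2(\sigma)$, and
\begin{equation}
\|F\|_{L^2(\sigma)}^2=\nu_j|F|^2,\qquad \|F\|_{L^q(\sigma)}\le q^{j/2}\|F\|_{L^2(\sigma)}\quad(q\ge2),
\label{eq:hyper}
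\end{equation}
where the inequality is from \citet{beckner}. For unit vectors $u,w$,
\begin{equation}
\ip{\Phi_j(u)}{\Phi_j(w)}=\xi_j(\ip uw),\qquad \xi_j(s)=s^j+\sum_{1\le i\le j/2}O(d^{-i})\,s^{j-2i}.
\label{eq:gegen}
\end{equation}
On $\cH\triangleq\bigoplus_{j=k}^{\bar k}\cH_j$, define $\Phi\triangleq(c_j\Phi_j)_j$ and $\Psi\triangleq(\Psi_j)_j$ with $\Psi_j\triangleq\Phi_j/\sqrt{\nu_j}$. Then
\begin{equation}
h(x)=\lambda\ip{\Phi(a)}{\Psi(x)},\qquad \E_{x\sim\sigma}\Psi\Psi^\top=I,\qquad|\Psi(x)|^2=\dim\cH\le Cd^{\bar k},
\label{eq:lin}
\end{equation}
and $|\Phi(u)|$ is a constant in $[c,C]$ that does not depend on $u$. A polynomial $H$ of degree at most $\bar k$ is a trigonometric polynomial along each great circle. Bernstein's inequality therefore bounds its spherical derivatives:
\begin{equation}
|\nabla H|\le\bar k\sup_\Sph|H|,\qquad\|\nabla^2H\|\le\bar k^2\sup_\Sph|H|.
\label{eq:bern}
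\end{equation}

\paragraph{Concentration.}
Let $\rho\propto e^H\sigma$ with $\|\nabla^2H\|\le d/4$ and $d\ge8$. By the Bakry--\'Emery criterion, $\operatorname{Ent}_\rho f^2\le(4/d)\,\rho(|\nabla f|^2)$ \citep{bgl}. This gives \citep{aida,bgl}
\begin{align}
\|f-\rho(f)\|_{L^q(\rho)}&\le\sqrt{2q/d}\ \big\||\nabla f|\big\|_{L^q(\rho)}&&(q\ge2),\label{eq:as}\\
\rho(|f-\rho(f)|\ge x)&\le2e^{-dx^2/4}&&(f\text{ is $1$-Lipschitz}).\label{eq:herbst}
\end{align}

\paragraph{Cut and Paste.}
Suppose $N$ players with independent inputs run a protocol in which all messages are public. Each input has one of two laws. For $J\subseteq[N]$, let $\Pi^J$ be the law of the transcript when exactly the players in $J$ have the second law. Then the Hellinger distance $\mathsf h$ satisfies \citep{jayram,braverman}
\begin{equation}
\mathsf h^2(\Pi^{[N]},\Pi^\emptyset)\le C\sum_{i=1}^N\mathsf h^2(\Pi^{\{i\}},\Pi^\emptyset)
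\label{eq:cut}
\end{equation}
with an absolute constant $C$.

\section{Proof of the Lower Bounds}
\label{app:lower}

Throughout this appendix $a\sim\sigma$, and $\epsilon\in(0,1)$ is a small constant fixed in App.~\ref{app:reduce}. We first study a Gaussian estimation problem and then reduce the bandit problem to it.

\subsection{The Posterior of One Agent}
\label{app:post}

Let $W$ be a standard Brownian motion in $\cH$, and let
\[
Y_s\triangleq s\,\Phi(a)+W_s,\qquad H_s(u)\triangleq\ip{Y_s}{\Phi(u)},\qquad 0\le s\le\theta.
\]
Since $|\Phi|$ is constant, the posterior of $a$ at time $s$ has density $\rho_s\propto e^{H_s}$ with respect to $\sigma$. For bounded $f$, the filtering equation \citep{liptser} reads
\begin{equation}
\mathrm d\rho_s(f)=\ip{\Cov_{\rho_s}(f,\Phi)}{\mathrm d\overline W_s},
\label{eq:filter}
\end{equation}
where $\overline W$ is a Brownian motion in the filtration of $Y$. Let $\tau$ be the first time at which
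\[
\text{(i) }\ \sup_\Sph|H_s|\ge\frac d{4\bar k^2}\qquad\text{or}\qquad\text{(ii) }\ |\rho_s(\Phi_j)|\ge d^{-(k-1)/2}\ \text{ for some }1\le j<\bar k,
\]
and let $\tau=\theta$ if there is no such time. By \eqref{eq:bern}, the measure $\rho_s$ satisfies \eqref{eq:as} and \eqref{eq:herbst} for $s\le\tau$.

\begin{lemma}
\label{lem:post}
For $s\le\tau$, $2\le q\le2d$ and every unit $F\in\cH$,
\begin{equation}
\big\|\ip F{\Phi-\rho_s(\Phi)}\big\|_{L^q(\rho_s)}\le C(q/d)^{k/2}.
\label{eq:mom}
\end{equation}
Moreover, if $\theta\le cd$, then $\Pr(\tau<\theta)\le Ce^{-cd/\theta}$.
\end{lemma}

\begin{proof}
Let $M_j$ be the supremum of $\|F\|_{L^q(\rho_s)}$ over unit $F\in\cH_j$, so $M_0=1$. The slices $F_1,\dots,F_d$ of a unit $F\in\cH_j$ lie in $\cH_{j-1}$. They satisfy $\sum_l|F_l|^2=1$ and $|\nabla F(u)|^2\le j^2\sum_lF_l(u)^2$. By \eqref{eq:as} and the triangle inequality in $L^{q/2}$,
\begin{equation}
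\|F-\rho_s(F)\|_{L^q(\rho_s)}\le j\sqrt{2q/d}\ M_{j-1}.
\label{eq:rec}
\end{equation}
For $1\le j<\bar k$, condition (ii) now gives $M_j\le d^{-(k-1)/2}+C\sqrt{q/d}\,M_{j-1}$. Since $q\le2d$, induction yields $M_j\le C(q/d)^{j/2}+Cd^{-(k-1)/2}$. Hence $M_{j-1}\le C(q/d)^{(k-1)/2}$ for $k\le j\le\bar k$. Applying \eqref{eq:rec} to each component of $F\in\cH$ proves \eqref{eq:mom}.

We next bound the probability of (i). By \eqref{eq:bern}, $\sup|H_s|$ is at most twice the maximum of $|H_s|$ on a fixed geodesic $1/(2\bar k)$-net of size $e^{Cd}$. At each net point, $H_s(u)$ is a drift of size at most $C\theta$ plus a Brownian motion of rate at most $C$. For $\theta\le cd$, event (i) therefore has probability at most $2e^{Cd-cd^2/\theta}\le 2e^{-cd/\theta}$.

For (ii), the process $\rho_s(\Phi_j)$ is a vector martingale that starts at $0$. For each coordinate $f$ of $\Phi_j$, Cauchy--Schwarz and \eqref{eq:mom} with $q=2$ give $|\Cov_{\rho_s}(f,\Phi)|^2\le Cd^{-k}\rho_s(f^2)$ up to time $\tau$. Since $|\Phi_j|\le1$, the total quadratic variation up to $\tau$ is at most $V=C\theta d^{-k}$. A continuous Euclidean martingale with total quadratic variation at most $V$ reaches norm $x$ with probability at most $2e^{-x^2/(2V)}$ \citep[cf.][]{pinelis}; this follows from It\^o's formula applied to the hyperbolic cosine of a multiple of its norm. Take $x^2=d^{1-k}$.
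\end{proof}

From now on, the data of an agent is the stopped path $D\triangleq(Y_{s\wedge\tau})_{s\le\theta}$. Let $P_u$ be its law given $a=u$, let $Q$ be its marginal law, and write $\rho_D\triangleq\rho_\tau$. The likelihood at the bounded stopping time $\tau$ is proportional to $e^{H_\tau(u)}$, so
\[
\frac{\mathrm dP_u}{\mathrm dQ}(D)=\rho_D(u).
\]
We also use $P_u$ and $Q$ for the corresponding product laws.

\begin{lemma}
\label{lem:step}
Let $1\le z\le d$, $|b|\ge1$ and $f:\Sph\to[0,e^z]$. For a constant $C_1$,
\[
\E_Q\big(e^{-z}+\rho_D(f)\big)^b\le\big(e^{-z}+\sigma(f)\big)^b\exp\big(C_1b^2\theta(z/d)^k\big).
\]
\end{lemma}

\begin{proof}
Put $Z_s=e^{-z}+\rho_s(f)$ and $q=2z$, and let $q'$ be the conjugate exponent. Since $f\le e^z$ and $Z_s\ge e^{-z}$,
\[
\|f\|_{L^{q'}(\rho_s)}\le e^{z/q}Z_s^{1-1/q}\le eZ_s .
\]
H\"older's inequality and \eqref{eq:mom} give $|\Cov_{\rho_s}(f,\Phi)|^2\le C_1(z/d)^kZ_s^2$ for $s\le\tau$. By \eqref{eq:filter} and It\^o's formula, the drift of $Z_{s\wedge\tau}^b$ is at most $C_1b^2(z/d)^kZ_{s\wedge\tau}^b$. This process is bounded, so Gr\"onwall's inequality proves the claim.
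\end{proof}

\subsection{Accumulating the Messages of a Group}

A \emph{chain} is a sequence $V_j=\psi_j(V_{j-1},D_j)$ with values in finite sets, where $V_0$ is constant and $D_1,D_2,\dots$ are the data of distinct agents. Its \emph{truncated likelihoods at level $z$} are defined by $\Lambda_0\triangleq1$ and
\[
\Lambda_j(v,u)\triangleq\E_Q\big[\overline\Lambda_{j-1}(V_{j-1},u)\,\rho_{D_j}(u)\,\big|\,V_j=v\big],\qquad\overline\Lambda_j\triangleq\Lambda_j\,\mathbf 1\{\Lambda_j\le e^z\}.
\]
States of $Q$-probability zero are also $P_u$-null, and we ignore them. By induction on $j$,
\begin{equation}
P_u\big(V_j=v,\ \Lambda_i(V_i,u)\le e^z\text{ for all }i<j\big)=Q(V_j=v)\,\Lambda_j(v,u).
\label{eq:alive}
\end{equation}

\begin{lemma}
\label{lem:chain}
For $1\le z\le d$, $b\ge1$ and every state $v$,
\[
\int\Lambda_j(v,u)\,\mathbf 1\{\Lambda_j(v,u)>e^z\}\,\sigma(\mathrm du)\le3e^{-z}\,Q(V_j=v)^{-2/b}\exp\big(2C_1bj\theta(z/d)^k\big).
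\]
\end{lemma}

\begin{proof}
Fix a set $S\subseteq\Sph$, and let $Z_j=e^{-z}+\int_S\Lambda_j(V_j,u)\,\sigma(\mathrm du)$. Apply Jensen's inequality to the conditional expectation defining $\Lambda_j$. Then condition on $V_{j-1}$ and apply Lemma~\ref{lem:step} with $f=\mathbf 1_S\overline\Lambda_{j-1}(V_{j-1},\cdot)$. This gives $\E_QZ_j^b\le e^{C_1b^2\theta(z/d)^k}\,\E_QZ_{j-1}^b$. Iterating, and keeping only the term $V_j=v$, we get
\[
\int_S\Lambda_j(v,u)\,\sigma(\mathrm du)\le\kappa\,\big(e^{-z}+\sigma(S)\big),\qquad\kappa\triangleq Q(V_j=v)^{-1/b}e^{C_1bj\theta(z/d)^k}\ge1.
\]
This holds for every pair $(v,S)$. The choice $S=\Sph$ and Markov's inequality show that $S_v=\{\Lambda_j(v,\cdot)>e^z\}$ has measure at most $2\kappa e^{-z}$. The choice $S=S_v$ then gives the bound $3\kappa^2e^{-z}$.
\end{proof}

\subsection{Averaging Protocols}

Let $P$ be the law under which $a\sim\sigma$ and $D_1,\dots,D_N$ are independent draws from $P_a$. An \emph{estimator of agent $i$} is a unit vector $\hat a$ computed from $D_i$ and from everything the server has received.

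Let $P^{(i)}$ be the law under which $a\sim\sigma$, $D_i\sim P_a$, and the other agents' data are drawn independently from $Q$. Under $P^{(i)}$, the posterior of $a$ given all the data is $\rho_{D_i}$. Its mean has norm at most $d^{-1/2}\le\epsilon/2$ by (ii). Hence \eqref{eq:herbst} gives
\begin{equation}
P^{(i)}\big(|\ip{\hat a}a|\ge\epsilon\big)\le2e^{-\epsilon^2d/16}.
\label{eq:alone}
\end{equation}

A deterministic \emph{averaging protocol} consists of functions $\psi_{i,r}$ with values in $\cM$. Its transcript is
\[
\Pi_r=\bigoplus_{i=1}^N\psi_{i,r}(D_i,\Pi_{<r}),\qquad r=1,\dots,R.
\]

\begin{proposition}
\label{prop:avg}
Let $L\ge1$, let $\Gamma\ge1$ be an integer, and put $G_r\triangleq\Gamma^{(k-1)^{r-1}}$. Suppose that
\begin{equation}
64RL\,\Gamma^{\chi_R}\le\epsilon^2d\qquad\text{and}\qquad2^{k+4}C_1\,pR^{k+1}L^{k-2}\,\theta\,(N+G_R)\le\Gamma d^k.
\label{eq:cond}
\end{equation}
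Then, for every averaging protocol and every estimator, $P(|\ip{\hat a}a|\ge\epsilon)\le5RN^2e^{-L}$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Levels and groups.}
With $\chi_0=0$, define
\[
\mu_r\triangleq L\Gamma^{\chi_{r-1}},\qquad z_r\triangleq2r\mu_r,\qquad N_r\triangleq\lceil N/G_r\rceil .
\]
Then $1\le z_r\le d$. We have $\chi_r=\chi_{r-1}+(k-1)^{r-1}$ and $(k-2)\chi_{r-1}=(k-1)^{r-1}-1$. With the convention $G_0z_0=0$, these identities give
\begin{equation}
G_{r-1}z_{r-1}=z_r-2\mu_r,\qquad\mu_r^{k-2}=L^{k-2}G_r/\Gamma.
\label{eq:levels}
\end{equation}

Place the agents on a directed cycle. An \emph{arc} is specified by a starting agent and a length, so there are $N^2$ arcs. For an arc $I$, a round $r$ and a fixed sequence $\pi\in\cM^{r-1}$, let
\[
V^\pi_{I,r}\triangleq\Big(\bigoplus_{i\in I}\psi_{i,r'}(D_i,\pi_{<r'})\Big)_{r'\le r}\in\cM^r .
\]
If $\pi$ is longer, we use its first $r-1$ entries. For fixed $r$ and $\pi$, these variables form a chain as $I$ grows from its starting agent. Let $\Lambda^\pi_{I,r}$ be its truncated likelihood at level $z_r$.

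Say that $I$ \emph{overflows in round $r$} if $\Lambda^\pi_{I,r}(V^\pi_{I,r},a)>e^{z_r}$ for the actual transcript $\pi=\Pi_{<r}$. Let $\cE_r$ be the event that no arc of length at most $N_r$ overflows in round $r$, and let $\cE_0$ be the sure event.

\textbf{Step 2: Factorization.}
Fix $r$ and an arc $I$ of length at most $N_r$. Let $\mathcal B$ be the event that $\cE_{r-1}$ holds, that $I$ overflows in round $r$, and that no proper initial segment of $I$ does. Split the complement of $I$ into arcs $J_1,\dots,J_G$ of length at most $N_{r-1}$, with $G\le G_{r-1}$. If $r=1$, the complement plays no role and we take $G=0$.

A tuple $(v_0,v_1,\dots,v_G)\in\cM^r\times(\cM^{r-1})^G$ determines $\pi\in\cM^{r-1}$ through $\pi_{r'}=\bigoplus_{g=0}^Gv_{g,r'}$. By induction on $r'$, the actual run has these group totals if and only if
\[
V^\pi_{I,r}=v_0\qquad\text{and}\qquad V^\pi_{J_g,r-1}=v_g\quad(1\le g\le G).
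\]
These $G+1$ events involve disjoint sets of agents. Let $q_0,\dots,q_G$ be their probabilities under $Q$. Then
\begin{equation}
\sum_{\text{tuples}}q_0q_1\cdots q_G=1,\qquad\sum_{\text{tuples}}q_1\cdots q_G\le2^{Rp}.
\label{eq:count}
\end{equation}
To see the inequality, fix $v_0$ and force the total messages of $I$ to equal $v_0$. Then $q_1\cdots q_G$ is the probability that the other groups produce $v_1,\dots,v_G$. These probabilities sum to $1$, and $v_0$ has at most $2^{Rp}$ values.

\textbf{Step 3: One overflow.}
On $\cE_{r-1}$, neither $J_g$ nor any initial segment of it overflows in round $r-1$. Given $a=u$, by \eqref{eq:alive}, this event and $V^\pi_{J_g,r-1}=v_g$ hold together with probability at most $e^{z_{r-1}}q_g$. For the arc $I$ we use \eqref{eq:alive}, integrate over $u$, and apply Lemma~\ref{lem:chain}. For $b\ge2$ this gives
\begin{align*}
P(\mathcal B)&\le3\exp\big(G_{r-1}z_{r-1}-z_r+2C_1bN_r\theta(z_r/d)^k\big)\sum_{\text{tuples}:\,q_0>0}(q_0\cdots q_G)\,q_0^{-2/b}\\
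&\le3\exp\big(-2\mu_r+2C_1bN_r\theta(z_r/d)^k\big)\,2^{2Rp/b}.
\end{align*}
The second line uses \eqref{eq:levels}, \eqref{eq:count} and the concavity of $x\mapsto x^{2/b}$.

Choose $b=4Rp/\mu_r$, which is at least $2$ because $\mu_r\le d\le p$. Then $2^{2Rp/b}\le e^{\mu_r/2}$. Since $N_rG_r\le N+G_R$, \eqref{eq:levels} and \eqref{eq:cond} give
\[
2C_1bN_r\theta(z_r/d)^k=\frac{\mu_r}2\cdot\frac{16C_1Rp\,(2r)^kL^{k-2}\,\theta N_rG_r}{\Gamma d^k}\le\frac{\mu_r}2 .
\]
Hence $P(\mathcal B)\le3e^{-\mu_r}\le3e^{-L}$. Summing over arcs and rounds yields $P(\cE_R^c)\le3RN^2e^{-L}$.

\textbf{Step 4: The estimator.}
Let $\hat a$ be an estimator of agent $i$. Split the other agents into at most $G_R$ arcs of length at most $N_R$, and condition on $(a,D_i)$. The totals of these arcs in all $R$ rounds determine the transcript, and therefore $\hat a$. As in Step~3, the probability that given totals occur together with $\cE_R$ is at most $e^{G_Rz_R}$ times their probability under $P^{(i)}$. Now $G_Rz_R=2RL\Gamma^{\chi_R}\le\epsilon^2d/32$. By \eqref{eq:alone},
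\[
P\big(\cE_R,\ |\ip{\hat a}a|\ge\epsilon\big)\le2e^{-\epsilon^2d/32}\le2e^{-L}.\qedhere
\]
\end{proof}

\subsection{Arbitrary Protocols}

\begin{proposition}
\label{prop:all}
Consider a deterministic protocol with public messages of fixed lengths, in which each agent sends at most $\beta\ge d$ bits in total. If $N\theta\beta\ell^k\le cd^k$, then every estimator satisfies $P(|\ip{\hat a}a|\ge\epsilon)\le\epsilon^2/2$.
\end{proposition}

\begin{proof}
The inputs that produce a given transcript $\Pi$ form a product set $\cC_1\times\dots\times\cC_N$. For a set $\cC$ of single-agent data, put $\Lambda_\cC(u)\triangleq P_u(\cC)/Q(\cC)=\E_Q[\rho_D(u)\mid D\in\cC]$. Let $z=2\ell$ and $\eta^2=4C_1(\beta+z)\theta(z/d)^k$. By hypothesis, $N\eta^2$ is at most a small constant.

Suppose that $Q(\cC)\ge e^{-\beta-z}$. Apply Lemma~\ref{lem:step} with $f=\mathbf 1_S$ and $b=\pm2(\beta+z)/\eta$, and then Jensen's inequality given $\cC$. This shows that
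\[
\Big|\log\frac{e^{-z}+\int_S\Lambda_\cC\,\mathrm d\sigma}{e^{-z}+\sigma(S)}\Big|\le\eta,\qquad\text{and so}\qquad\Big|\int_S(\Lambda_\cC-1)\,\mathrm d\sigma\Big|\le2\eta\big(e^{-z}+\sigma(S)\big).
\]
For $S=\{\pm(\Lambda_\cC-1)>4\eta\}$ it follows that $\int_S|\Lambda_\cC-1|\,\mathrm d\sigma\le4e^{-z}$. Since $(\sqrt x-1)^2\le\min\{|x-1|,|x-1|^2\}$,
\[
\int\big(\sqrt{\Lambda_\cC}-1\big)^2\,\mathrm d\sigma\le16\eta^2+8e^{-z}.
\]
For any other $\cC$ this integral is at most $2$. The counting argument in \eqref{eq:count} gives $\E_Q[1/Q(\cC_i)]\le2^\beta$, so $Q(\cC_i)<e^{-\beta-z}$ has probability at most $e^{-z}$ under $Q$.

Apply \eqref{eq:cut} with the two laws $Q$ and $P_u$. The $i$-th term on the right is $\frac12\E_Q(\Lambda_{\cC_i}(u)^{1/2}-1)^2$. Averaging over $u$ shows that the laws of $(a,\Pi)$ under $P$ and under $P^{(i)}$ are both within total variation distance $C(N\eta^2+Ne^{-z})^{1/2}$ of its law under $\sigma\otimes Q$. Given $(a,\Pi)$, the data $D_i$ has law $P_a(\cdot\mid\cC_i)$ under both $P$ and $P^{(i)}$. So the two laws of $(a,\Pi,D_i)$ are within $\epsilon^2/4$ when $c$ is small. Now use \eqref{eq:alone}.
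\end{proof}

\subsection{From Estimation to Regret}
\label{app:reduce}

Let $\theta\le cd/\ell$ and $\lambda^2=\theta/(C_2\ell T)$ for a large constant $C_2$. By \eqref{eq:lin} and Assumption~\ref{ass}, $\lambda\le1$ and $|h|\le1$.

\textbf{Step 1: Simulating the rewards.}
Draw all contexts in advance. Let $\mathbf\Psi_i$ be the matrix whose rows are $\Psi(x)$ for the $KT$ contexts $x$ of agent $i$. By \eqref{eq:lin}, the matrix Chernoff bound \citep{tropp} gives
\[
\Pr\big(\|\mathbf\Psi_i\|^2\ge x\big)\le\dim\cH\cdot(eKT/x)^{x/\dim\cH}\qquad(x\ge eKT).
\]
So, with probability at least $1-1/d$, we have $\lambda^2\|\mathbf\Psi_i\|^2\le\theta$ for all $i$. On this event, generate the potential rewards of all contexts of agent $i$ as
\[
\frac\lambda\theta\,\mathbf\Psi_iY^i_\theta+\Big(I-\frac{\lambda^2}\theta\mathbf\Psi_i\mathbf\Psi_i^\top\Big)^{1/2}\zeta_i .
\]
Here $Y^i$ is the agent's copy of the process $Y$, and $\zeta_i$ is an independent standard Gaussian vector. Given $a$ and the contexts, this vector has the correct law $\mathcal N(\lambda\mathbf\Psi_i\Phi(a),I)$. By Lemma~\ref{lem:post}, with probability at least $1-1/d$ no agent has $\tau<\theta$.

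Outside an event of probability $2/d$, the bandit run thus agrees with the run that uses $Y^i_\tau$ in place of $Y^i_\theta$. Condition on the contexts, the $\zeta_i$ and the algorithm's randomness, all of which are independent of $(a,D_1,\dots,D_N)$. The latter run is then a deterministic protocol with inputs $D_i$.

\textbf{Step 2: The timing of rounds.}
For an averaging algorithm there are at most $(T+1)^R$ schedules of rounds. Forcing a schedule gives an averaging protocol, which agrees with the actual run whenever that schedule is the actual one. We apply Proposition~\ref{prop:avg} to every schedule, with
\begin{equation}
L=10R\ell,\qquad\Gamma=\Big\lfloor\Big(\frac{\epsilon^2d}{64RL}\Big)^{1/\chi_R}\Big\rfloor,\qquad
\theta=c\min\Big\{\frac d\ell,\ \frac{\Gamma d^k}{pR^{k+1}L^{k-2}(N+G_R)}\Big\}.
\label{eq:theta}
\end{equation}
Assumption~\ref{ass} ensures that $\Gamma\ge1$. The union bound over schedules costs $5RN^2(T+1)^Re^{-L}\le1/d$.

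For an arbitrary algorithm, let each agent announce before each round the time at which it would next request one. The agent can compute this time from its data and the transcript, and these announcements determine the schedule. Each agent then sends at most $\beta=2Rp$ bits. We apply Proposition~\ref{prop:all} with
\begin{equation}
\theta=c\min\big\{d/\ell,\ d^k/(NRp\,\ell^k)\big\}.
\label{eq:theta2}
\end{equation}
In both cases, every unit vector $\hat a$ computed from one agent's history satisfies
\begin{equation}
\E\ip{\hat a}a^2\le2\epsilon^2 .
\label{eq:noest}
\end{equation}

\textbf{Step 3: The regret of one iteration.}
Let $\cF$ be the history of agent $i$ just before the contexts of iteration $t$ arrive, including the algorithm's randomness. Let $\Sigma=\E[aa^\top\mid\cF]$. Applying \eqref{eq:noest} to a top eigenvector of $\Sigma$ gives $\E\|\Sigma\|\le2\epsilon^2$. If $a,a'$ are independent draws from the posterior given $\cF$, then for $j\ge2$,
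\[
\big|\E[\Phi_j(a)\mid\cF]\big|^2\le\E[\ip a{a'}^j\mid\cF]\le\operatorname{tr}\Sigma^2\le\|\Sigma\|.
\]
Thus $\bar h(x)\triangleq\lambda\ip{\E[\Phi(a)\mid\cF]}{\Psi(x)}$ satisfies $\sigma(\bar h^2)\le C\lambda^2\|\Sigma\|$. The new contexts $x^1,\dots,x^K$ are independent of $(a,\cF)$, so
\[
\E\,h(x_{t,i})=\E\,\bar h(x_{t,i})\le\Big(\E\sum_{j=1}^K\bar h(x^j)^2\Big)^{1/2}\le C\lambda\epsilon .
\]
The best context has expected reward at least $\frac12\E|X|$, where $X=h(x^1)-h(x^2)$. By H\"older's inequality and \eqref{eq:hyper}, $\E|X|\ge\|X\|_2^3/\|X\|_4^2\ge c\lambda$. The constants in this step do not depend on $\epsilon$. Fixing $\epsilon$ small enough, we obtain
\begin{equation}
\E\,\mathrm{Reg}_T\ge c\lambda NT\ge c\sqrt{N\theta\cdot NT/\ell}.
\label{eq:final}
\end{equation}
This bound holds on average over $a\sim\sigma$, and hence for some $a$.

\textbf{Step 4: Putting things together.}
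Theorem~\ref{thm:all} follows from \eqref{eq:theta2} and \eqref{eq:final}. For the other two theorems, $\chi_R\ge R$ implies $\Gamma\ge cd^{1/\chi_R}/\ell$. Since $R$ is at most a power of $\ell$, \eqref{eq:theta} gives
\[
N\theta=\widetilde\Omega\Big(\min\Big\{Nd,\ \frac{d^{k+1/\chi_R}}p,\ \frac{Nd^k}p\cdot\frac\Gamma{G_R}\Big\}\Big).
\]
In Theorem~\ref{thm:main}, $p=\widetilde O(d)$ and $G_R/\Gamma=\Gamma^{(k-2)\chi_{R-1}}\le d^{k-2}$, so the third term is $\widetilde\Omega(Nd)$. In Theorem~\ref{thm:one}, $G_1=\Gamma$ and $N\ge d$, so the third term is at least the second. Substituting into \eqref{eq:final} proves both lower bounds.\qed

\section{Proof of the Upper Bounds}
\label{app:upper}

Let $\dist(u,a)=|u-a|$ for odd $k$, and $\dist(u,a)=\min_\pm|u\mp a|$ for even $k$. In the even case $a$ and $-a$ define the same reward function. Given $n$ observations at independent uniform contexts, define
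\[
\widehat F\triangleq\frac1{n\lambda c_k}\sum_{(x,y)}y\,\Psi_k(x).
\]
By \eqref{eq:lin}, $\E\widehat F=\Phi_k(a)$. Every message below is a linear function of an agent's part of this sum. Its coordinates are at most $(dNT)^C$, except with probability $(dNT)^{-2}$. We round them to multiples of $(dNT)^{-C}$ and add them in $O(\ell)$-bit modular arithmetic. The rounding error is smaller than the statistical errors below and is absorbed into them.

\subsection{From Estimation to Regret}

\begin{lemma}
\label{lem:etc}
Let $\Delta\ge d$ and $n=N\lceil\sqrt{\Delta T/N}/\lambda\rceil$. Suppose that $R$ stages of $n$ observations yield a unit vector $\hat a$ with $\dist(\hat a,a)^2\le\ell^C\Delta/(\lambda^2n)$, with probability at least $1-1/(NT)$. Then acting greedily afterwards gives $\E\,\mathrm{Reg}_T=\widetilde O(R\sqrt{\Delta NT})$.
\end{lemma}

\begin{proof}
Write $a=\hat a\cos\vartheta+u\sin\vartheta$ with a unit vector $u\perp\hat a$, and let $x$ be the greedy context. Given $\hat a$, its expected reward is $\lambda f(\vartheta)$, where
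\[
f(\vartheta)=\E\,\phi\big(\ip{\hat a}x\cos\vartheta+\ip ux\sin\vartheta\big).
\]
The selection depends only on inner products with $\hat a$. So $\ip ux$ is conditionally symmetric, and $f$ is even. The polynomial $\phi(\cdot/\sqrt d)$ has bounded coefficients by \eqref{eq:gegen}, and $\sqrt d\ip{\hat a}x$ and $\sqrt d\ip ux$ have bounded moments. Hence $|f''|\le C$. By rotation invariance, $\lambda f(0)$ is the expected reward of the best context. A greedy step therefore costs at most $C\lambda\dist(\hat a,a)^2$, and any step costs at most $C\lambda$. The total is at most $C\lambda Rn+C\ell^CNT\Delta/(\lambda n)+C$. Since $N\le T$, this proves the claim.
\end{proof}

\subsection{Analysis of \texttt{FN-PI}}

\textbf{Step 1: One update.}
Fix a stage and a neuron $w$, and let $\alpha=\ip wa$. The server's vector $v$ is the contraction of $\widehat F$ with $w^{\otimes(k-1)}$. Differentiating \eqref{eq:gegen} gives
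\[
v=A(\alpha)\,a+B(\alpha)\,w+\mathsf e,\qquad\ip vw=\xi_k(\alpha)+\ip{\mathsf e}w,
\]
where $\mathsf e$ has mean zero given the earlier stages. For a fixed unit vector $u$, the variable $\lambda\ip{\mathsf e}u$ is an average of $n$ independent centered terms. By \eqref{eq:hyper}, each has $L^q$ norm at most $Cq^{\bar k}$. The Marcinkiewicz--Zygmund inequality bounds the $L^q$ norm of the average by $Cq^{\bar k+1/2}/\sqrt n$.

Use Markov's inequality with $q=C\ell$, for $u=a$, $u=w$ and the $d$ coordinate vectors. With probability at least $1-1/(3NT)$, for all neurons and stages,
\[
|\ip{\mathsf e}a|\le\delta,\qquad|\ip{\mathsf e}w|\le\delta,\qquad|\mathsf e|\le\delta\sqrt d,\qquad\text{where }\delta\triangleq\ell^C/(\lambda\sqrt n).
\]
Put $\eta\triangleq\delta\,\widetilde d_R^{\,1/2}$. We will show that $\dist(\hat a,a)\le C\eta$, so we may assume that $\eta$ is below a small constant. By \eqref{eq:gegen}, there is a constant $C_0\ge1$ such that, for $s\ge C_0/(2\sqrt d)$,
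\begin{equation}
\max_{|s'|\le s}|\xi_k(s')-s'^k|\le\tfrac1{10}s^k,\quad|B(s)|\le\tfrac1{10}s^k,\quad|A(s)-s^{k-1}|\le\tfrac1{10}s^{k-1},\quad|B'(s)|\le\tfrac1{10}s^{k-1}.
\label{eq:poly}
\end{equation}

\textbf{Step 2: Growth of the overlap.}
Let $\gamma=d^{1/\chi_R}$ and $s_r=\min\{C_0(\gamma^{\chi_r}/d)^{1/2},\,1/8\}$ for $0\le r\le R$. Then $s_r\ge C_0/\sqrt d$ and $s_r\ge\frac18(\gamma^{\chi_r}/d)^{1/2}$. Since $\chi_{r+1}=1+(k-1)\chi_r$,
\begin{equation}
\frac{s_r^{k-1}}{\delta\sqrt d}\ge\frac{8^{1-k}}\eta\Big(\frac{\gamma^{\chi_{r+1}}}d\Big)^{1/2}\qquad(r<R).
\label{eq:snr}
\end{equation}
In particular $\delta\le0.3\,s_r^{k-1}$. If $\alpha\ge s_r$, then \eqref{eq:poly} gives $\ip va\ge\alpha^{k-1}/2$ and $|v|\le1.2\,\alpha^{k-1}+\delta\sqrt d$. So the new overlap is at least
\[
\tfrac18\min\big\{1,\ \alpha^{k-1}/(\delta\sqrt d)\big\}\ge s_{r+1}.
\]
Each initial neuron has overlap at least $s_0=C_0/\sqrt d$ with probability at least $c$. One of the $m$ neurons therefore does, except with probability $1/(3NT)$. That neuron enters the last stage with overlap at least $s_*\triangleq s_{R-1}$.

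\textbf{Step 3: The last round.}
Since $\gamma^{\chi_R}=d$, \eqref{eq:snr} gives $\delta\sqrt d\le8^{k-1}\eta s_*^{k-1}$, and so $\delta\le0.05\,s_*^k$. The selected neuron thus has $\ip vw\ge0.85\,s_*^k$ and $\xi_k(\alpha)\ge0.8\,s_*^k$. By \eqref{eq:poly}, $|\xi_k|\le0.3\,s_*^k$ on $[-s_*/2,s_*/2]$, and for odd $k$ it is negative to the left of this interval. Hence $\hat\alpha\ge s_*/2$ and $\alpha\ge s_*/2$, after replacing $a$ by $-a$ if necessary when $k$ is even.

On $[s_*/2,\infty)$ we have $|B'|\le\xi_k'$, so $|B(\hat\alpha)-B(\alpha)|\le|\xi_k(\hat\alpha)-\xi_k(\alpha)|\le\delta$. Therefore $v-B(\hat\alpha)w$ is within $2\delta\sqrt d$ of $A(\alpha)a$, and $A(\alpha)\ge0.9(s_*/2)^{k-1}$. This proves $\dist(\hat a,a)\le C\eta$. Lemma~\ref{lem:etc} with $\Delta=\widetilde d_R$ now gives regret $\widetilde O\big((\widetilde d_RNT)^{1/2}\big)$.

\subsection{Least Squares}

It remains to prove the bounds $\widetilde O(N\sqrt{dT})$ and $\widetilde O(\sqrt{d^{k+1}NT/p})$. Fix a $(dNT)^{-2k}$-net $\mathcal N$ of $\Sph$ of size $e^{Cd\ell}$. Let $M\le\dim\cH_k$, and suppose that $M=\dim\cH_k$ or $M\ge Cd\ell$. By the Johnson--Lindenstrauss lemma, there is an orthogonal projection $U$ of rank $M$ on $\cH_k$ such that, for all $u,u'\in\mathcal N$,
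\begin{equation}
\big|U(\Phi_k(u)-\Phi_k(u'))\big|^2\ge\frac M{2\dim\cH_k}\big|\Phi_k(u)-\Phi_k(u')\big|^2\ge\frac{cM}{\dim\cH_k}\dist(u,u')^2 .
\label{eq:jl}
\end{equation}
The second inequality holds because $\xi_k(1)-\xi_k(s)\ge c(1-s)$, on $[-1,1]$ for odd $k$ and on $[0,1]$ for even $k$.

Let $\hat a$ minimize $|U(\widehat F-\Phi_k(u))|$ over $u\in\mathcal N$. Let $a'\in\mathcal N$ be nearest to $a$, and put $X=U(\Phi_k(\hat a)-\Phi_k(a'))$. Optimality of $\hat a$ gives $|X|^2\le2\ip{\widehat F-\Phi_k(a')}X$.

For a fixed unit $F\in\cH_k$, the variable $y\ip{\Psi_k(x)}F$ satisfies Bernstein's moment condition with variance $C$ and scale $Cd^{\bar k}$, by \eqref{eq:hyper} and \eqref{eq:lin}. Take a union bound over the at most $|\mathcal N|$ possible directions of $X$. With probability at least $1-(dNT)^{-2}$,
\[
|X|\le\frac C\lambda\Big(\sqrt{\frac{d\ell}n}+\frac{d^{\bar k+1}\ell}n\Big)+2k(dNT)^{-2k}\le\frac{C\ell}\lambda\sqrt{\frac dn}\qquad\text{for }d^{2\bar k+1}\le n\le NT .
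\]
The value of $n$ in Lemma~\ref{lem:etc} is at least $\sqrt{dT}\ge d^{2\bar k+1}$. If it exceeds $NT$, there are no greedy steps and no estimate is needed. By \eqref{eq:jl}, Lemma~\ref{lem:etc} thus applies with one stage and $\Delta=d\dim\cH_k/M$.

If each agent runs this procedure alone with $U=I$, the total regret is $\widetilde O(N\sqrt{dT})$. Together with the analysis of \texttt{FN-PI}, this completes the proof of Theorem~\ref{theorem-placeholder-free}\label{theorem-placeholder-free-anchor}\unskip. Alternatively, the agents can send their parts of $U\widehat F$ in one round of averaging, with $M=\min\{\dim\cH_k,\lfloor cp/\ell\rfloor\}$. Then $\Delta=\widetilde O(d^{k+1}/p)$, which completes the proof of Theorem~\ref{thm:one}.\qed
\makeatletter\def\@currentlabel{1}\makeatother\label{theorem-placeholder-free}

\end{document}
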